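\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\RR}{\mathfrak R}
\newcommand{\GG}{\mathfrak G}

\title{Linear Bandits with a Fixed Action Set\\ Need Nearly Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-armed and Lipschitz bandits can be solved near-optimally with a
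logarithmic number of bits of memory. We show that this fails for stochastic
linear bandits, even when the learner is fully adaptive and the action set is
fixed, known, and of polynomial size. For $N$ actions in dimension $d$,
horizon $T\ge d^3$, and $W$ bits, let $\Lambda=\min\{N/d,\,d/(W+1)\}$. We
prove a minimax regret lower bound $\widetilde\Omega(\Lambda^{1/4}\sqrt{dT})$
and a gap-dependent lower bound $\widetilde\Omega(\Lambda d/\Delta)$.
Consequently, $\widetilde\Theta(d)$ bits are necessary and sufficient for
regret $\widetilde O(\sqrt{dT})$, already with $d^{1+\gamma}$ actions for any
fixed $\gamma>0$. When $\log(NT)\lesssim W\le d^2/N$, the optimal
gap-dependent regret is $\widetilde\Theta(N/\Delta)$, the same as for $N$
unrelated arms. The memory threshold persists under semi-bandit feedback with
only three items per action.
\end{abstract}

\section{Introduction}\label{sec:intro}

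A memory-limited bandit learner must compress its whole history into a few
bits \citep{cover1968,liau2018}. A linear bandit learner uses the rewards of
some actions to draw conclusions about others
\citep{auer2002linear,lattimore2020book}.

We study how much memory it takes to draw these conclusions. For $N$ fixed
actions in $\R^d$, phased elimination has regret $\widetilde O(\sqrt{dT})$
over $T$ rounds, and regret $\widetilde O(d/\Delta)$ when the smallest positive
gap is $\Delta$ \citep[Chapter~22]{lattimore2020book}. It keeps at least $d$
numbers. This is not always necessary. If the actions form a basis, the problem
is a $d$-armed bandit, and $O(1)$ words suffice for the same rates
\citep{liau2018}. Logarithmic memory also suffices for Lipschitz bandits, whose
parameter is infinite-dimensional \citep{zhu2025}. These results leave the
following question open.

\begin{center}
\emph{Can linear bandits with polynomially many fixed actions be solved\\
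near-optimally with much less than $d$ bits of memory?}
\end{center}

The restriction on $N$ matters. With exponentially many actions, naming a good
one may take $d$ bits. With polynomially many, it takes $O(\log d)$ bits. We
allow the learner to pull any action in any round, and we do not charge for the
action set, the round index, randomness, or computation.

The closest lower bound is due to \citet{huang2026}. They show that
near-minimax regret on $d$ arms, with $B$ batches and $W$ bits, requires
$BW=\Omega(d)$. This says nothing about memory once $B\ge d$. We show that in
linear bandits no number of batches makes up for missing memory.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Let $N\ge d$ and $T\ge d^3$. For every $W$, there is a set of at most $N$
actions in $\R^d$ on which every $W$-bit policy has worst-case regret
\[
\widetilde\Omega\Bigl(\sqrt{dT}\,\min\Bigl\{\frac Nd,\frac d{W+1}\Bigr\}^{1/4}\Bigr).
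\]
A $W$-bit policy with regret at most $G/\Delta$ on all instances of this set
must have
\[
G=\widetilde\Omega\Bigl(\min\Bigl\{N,\frac{d^2}{W+1}\Bigr\}\Bigr).
\]
\end{theorem}

\paragraph{Contributions.}
\begin{enumerate}
\item[(i)] \textbf{The memory needed for near-optimal regret.}
It is $\widetilde\Theta(d)$ bits as soon as $N\ge d^{1+\gamma}$
(Corollary~\ref{cor:threshold}). To our knowledge, this is the first memory
lower bound polynomial in the number of actions for a fully adaptive learner
with bandit feedback and free access to a fixed set of stochastic actions.
\item[(ii)] \textbf{A range in which linear structure does not help.}
For $\log(NT)\lesssim W\le d^2/N$, the optimal coefficient $G$ is
$\widetilde\Theta(N)$. A policy that ignores the feature vectors attains it.
\item[(iii)] \textbf{Three items per action.}
The threshold $\widetilde\Theta(d)$ holds when each action is an average of
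three basis vectors, even if the learner sees the three outcomes separately
(Section~\ref{sec:three}).
\end{enumerate}

\subsection{Technique overview}

A learner can denoise a coordinate of the parameter by repeated sampling, as
often as it likes. Memory lower bounds in our model therefore resemble
time--space lower bounds for branching programs. The natural hard task is to
find one good action. But this task has a short output, and the time--space
lower bounds available for such tasks are only slightly superlinear
\citep{beame2003}. Polynomial trade-offs are known for tasks with many outputs
\citep{borodin1982,beame1991}. We show that low regret forces the learner to
solve a task of the second kind.

\paragraph{Low regret forces the learner to list optimal actions.}
Each action consists of a few \emph{items} and one \emph{label}. A hidden bit
says whether an item is good or is worse by $s$. An action is optimal when all
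its items are good. One optimal action would suffice on this instance. However,
any of the $m\approx d$ labels could be better by $r\le s$, so the learner must
sample many labels about $r^{-2}$ times each. To do so cheaply, it must find an
optimal action for each of them. The use of a base gap together with a smaller
local improvement, to force an informative allocation of pulls, is due to
\citet{huang2026} and \citet{lyu2026}.

\paragraph{Listing is slow with little memory.}
We cut the run into segments, each ending when $q\approx d$ items have been
sampled about $s^{-2}$ times. A segment costs regret about $q/s$. From any
fixed memory state, it can be simulated by a decision tree that probes $O(q)$
hidden bits. If the item sets form an expander, such a tree finds more than
about $W+qd/N$ optimal actions with probability far below $2^{-W}$. A union
bound over memory states then shows that listing costs regret about
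$\Lambda d/s$, where $\Lambda=\min\{N/d,d/(W+1)\}$.

The learner can instead test the labels with suboptimal actions, at cost
$sd/r^2$, or skip the tests and risk $Tr$. Up to logarithms, its regret is at
least
\[
\min\{\Lambda d/s,\ sd/r^2,\ Tr\}.
\]
The first two terms agree at $r=s/\sqrt\Lambda$, and optimizing $s$ gives
$\Lambda^{1/4}\sqrt{dT}$.

\section{Related work}

\paragraph{Linear and combinatorial bandits.}
Regret $\widetilde O(\sqrt{dT})$ for finitely many actions goes back to
\citet{auer2002linear}. We use elimination with optimal designs
\citep{lattimore2020book,lattimore2020good}. Few batches suffice when memory is
unrestricted \citep{esfandiari2021,ruan2021}. \citet{lau2026} limit the
feedback from each batch to one bit, but let the learner keep all received
bits. Near-optimal algorithms for combinatorial semi-bandits keep statistics
for every item \citep{kveton2015}.

\paragraph{Bandits with limited memory.}
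Small-memory algorithms are known for finitely many arms
\citep{liau2018,chaudhuri2020} and for Lipschitz bandits \citep{zhu2025}.
Existing lower bounds that are polynomial in the number of arms rely on a
further feature of the model. Arms may arrive in a stream and be unavailable
once discarded \citep{maiti2021,agarwal2022}, or rewards may be adversarial and
the task a form of prediction \citep{brukhim2026}. \citet{huang2026} and
\citet{lyu2026} limit the number of batches. We use their base and local
instances and their localized change of measure. Their final step bounds the
information in the action sequence by $BW$, which is unavailable under full
adaptivity.

\paragraph{Time--space trade-offs.}
Memory lower bounds for regression \citep{steinhardt2015,sharan2019} and for
experts \citep{srinivas2022} concern high-dimensional observations that the
learner does not choose. Our learner chooses each measurement and receives one
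number. Cutting a computation into segments and taking a union bound over their
initial states is the method of \citet{borodin1982}. Expansion has been used in
a related way against myopic search algorithms \citep{alekhnovich2005}. What we
add is a reduction from regret to a many-output search problem. It must handle
noisy probes and an unlimited number of pulls that cost no regret.

\section{Model and minimax regret}\label{sec:model}

\subsection{Policies with limited memory}

We consider integers $d\ge2$, $N\ge d$, $T\ge d^3$, and $W\ge0$. We write
$[n]=\{1,\dots,n\}$, and use $\vee$ and $\wedge$ for maximum and minimum.
Logarithms are natural unless a base is shown. The letters $c,C$ and the
relations $\lesssim,\gtrsim,\asymp$ refer to absolute constants. A tilde hides
powers of $\log(NT)$.

\paragraph{Linear bandits.}
The action set $\A$ is a known finite subset of the unit ball of $\R^d$. An
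instance $\nu$ consists of $\theta\in\R^d$ and, for each $a\in\A$, a reward
distribution on $[0,1]$ with mean $\langle a,\theta\rangle$. In round $t$ the
learner pulls $A_t\in\A$ and receives a fresh sample $Y_t$ from its
distribution. Let
\[
\Delta_a=\max_{b\in\A}\langle b-a,\theta\rangle,\qquad
\Reg_T=\sum_{t=1}^T\Delta_{A_t}.
\]
Let $\Delta(\nu)$ be the smallest positive gap, or $1$ if all gaps vanish.
Several actions may be optimal.

\paragraph{Policies.}
A $W$-bit policy has a random seed $\omega$, independent of the environment,
and states $M_t\in\{0,1\}^W$. The state $M_0$ is a function of $\omega$, and
\[
A_t=\phi_t(\omega,M_{t-1}),\qquad M_t=\psi_t(\omega,M_{t-1},Y_t).
\]
The maps are measurable and may depend arbitrarily on $\A$, $T$, and $W$. A
policy \emph{uses $B$ batches} if the horizon splits into at most $B$
intervals, each of whose length and actions are determined at its start. Our
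lower bounds place no limit on batches.

\paragraph{Minimax and gap-dependent regret.}
With infima over $W$-bit policies, define
\[
\RR_T(d,N,W)=\sup_{|\A|\le N}\inf\sup_\nu\E_\nu\Reg_T,\qquad
\GG_T(d,N,W)=\sup_{|\A|\le N}\inf\sup_\nu\Delta(\nu)\,\E_\nu\Reg_T.
\]
Thus $\GG_T$ is the best coefficient $G$ in a guarantee of the form $G/\Delta$.

\subsection{Regret bounds}

\begin{theorem}[Regret under a memory constraint]\label{thm:main}
Let $\Lambda=1\vee\bigl(\frac Nd\wedge\frac d{W+1}\bigr)$. For every $W\ge0$,
\begin{equation}\label{eq:lower}
\GG_T(d,N,W)\ge\frac{c\,\Lambda d}{\log^CT},\qquad
\RR_T(d,N,W)\ge\frac{c\,\Lambda^{1/4}\sqrt{dT}}{\log^CT}.
\end{equation}
If $W\ge C\log(NT)$, then
\begin{equation}\label{eq:upper-small}
\GG_T(d,N,W)\le CN\log^2(NT),\qquad \RR_T(d,N,W)\le C\sqrt{NT}\log(NT).
\end{equation}
If $W\ge Cd\log^3T$, then
\begin{equation}\label{eq:upper-large}
\GG_T(d,N,W)\le Cd\log(NT),\qquad \RR_T(d,N,W)\le C\sqrt{dT\log(NT)}.
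\end{equation}
\end{theorem}

The new part is \eqref{eq:lower}. The upper bounds come from known algorithms,
which we analyze to account for memory and for ties among optimal actions.
Table~\ref{tab:regimes} shows where the bounds match.

\begin{table}[ht]
\centering
\caption{Regret for $d\le N\le d^2$ and $W\gtrsim\log(NT)$, with logarithmic
factors omitted.}\label{tab:regimes}
\medskip
\begin{tabular}{lll}
\toprule
Memory & Gap coefficient $\GG_T$ & Minimax regret $\RR_T$\\
\midrule
$W\le d^2/N$ & $N$ & between $(Nd)^{1/4}\sqrt T$ and $\sqrt{NT}$\\
$d^2/N\le W\le d$ & between $d^2/W$ and $N$
 & between $(d/W)^{1/4}\sqrt{dT}$ and $\sqrt{NT}$\\
$W\ge d$ & $d$ & $\sqrt{dT}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Memory complexity of near-optimal regret]\label{cor:threshold}
Fix $\gamma>0$, $\beta\ge1$, and $\alpha\ge3$. Let
$d^{1+\gamma}\le N\le d^\alpha$ and $d^3\le T\le d^\alpha$. As $d\to\infty$,
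the least $W$ with $\RR_T(d,N,W)\le\sqrt{dT}\log^\beta T$ is
$\widetilde\Theta(d)$.
\end{corollary}

\begin{proof}
Sufficiency follows from \eqref{eq:upper-large}. By \eqref{eq:lower}, the
target forces $\Lambda\lesssim\log^{4(\beta+C)}T$. Since $N/d\ge d^\gamma$
exceeds this bound for large $d$, the bound must hold for $d/(W+1)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first turn any set system with a hard listing problem into a hard bandit.
We then construct such a system with few actions.

\subsection{Hard instances from set systems}

A \emph{labelled set system} has $n$ items and $m$ labels, where $n+m\le d$.
Each action $a$ consists of an $L$-element set $S_a\subseteq[n]$ and a label
$j(a)\in[m]$. We identify it with the vector
\[
a=\frac1{L+1}\Bigl(\mathbf e_{n+j(a)}+\sum_{i\in S_a}\mathbf e_i\Bigr)\in\R^d.
\]
Given $x\in\{0,1\}^n$, item $i$ is \emph{good} if $x_i=1$. An action is
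\emph{full} if all its items are good, and a label is \emph{live} if some full
action carries it. Let $U(x)$ be the union of the sets $S_a$ over full actions.

\begin{definition}[Base instances and local alternatives]\label{def:family}
Let $0<r\le s\le1/4$. The base instance $\nu_x$ has
$\theta_i=\frac12-s(1-x_i)$ for $i\in[n]$, and all other coordinates equal to
$\frac12$. For a live label $j$, the local alternative $\nu_{x,j}$ raises
$\theta_{n+j}$ to $\frac12+r$. A pull draws an independent $\Ber(\theta_i)$
sample for each of the action's $L+1$ coordinates. The reward is their average.
\end{definition}

We let the memory update see all $L+1$ samples. The lower bounds therefore hold
under semi-bandit feedback as well.

Let $z_a$ count the items of $a$ that are not good. If some action is full, the
gap of $a$ under $\nu_x$ is $sz_a/(L+1)$. Under $\nu_{x,j}$ it is
$(sz_a+r\mathbf1\{j(a)\ne j\})/(L+1)$. All gaps of any base instance are
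multiples of $s/(L+1)$, so
\begin{equation}\label{eq:gaps}
\Delta(\nu_x)\ge\frac s{2L},\qquad \Delta(\nu_{x,j})\ge\frac r{2L}.
\end{equation}

\begin{definition}[Hard set system]\label{def:hard}
Let $p\in(0,1)$ and let $q,k,w$ be positive integers. A labelled set system is
\emph{$(p,q,k,w)$-hard} if the following hold.
\begin{enumerate}
\item[(a)] For $x\sim\Ber(p)^n$, each label is live with probability at least $1/2$.
\item[(b)] For $x\sim\Ber(p)^n$, $\E|U(x)|\le q/64$.
\item[(c)] Let $x$ have independent coordinates with means at most $e^{1/L}p$.
For every deterministic decision tree making at most $2q$ probes to $x$, the
probability that at least $k$ full actions have all their items probed is at
most $2^{-w}$.
\end{enumerate}
\end{definition}

The ratio $q/k$ measures how many probes it takes to find one full action.

\subsection{From listing to regret}

Put $s_0=(200L^2\log d)^{-1/2}$ and $\Gamma=q/k$. We assume
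\begin{equation}\label{eq:conditions}
d\ge8,\quad L\le q\le d,\quad k\le q\wedge\frac m{16},\quad
m\ge s_0^{-2},\quad w\ge W+2\log_2T.
\end{equation}

\begin{lemma}[Regret at two scales]\label{lem:dichotomy}
Consider a $(p,q,k,w)$-hard system satisfying \eqref{eq:conditions}. Let
$\sqrt{\Gamma/T}\le s\le s_0$ and $r=s/\sqrt\Gamma$. Every $W$-bit policy has
expected regret
\[
\text{at least }\ \frac{m\Gamma s_0^2}{2048L^2s}\ \text{ on some base instance,}
\quad\text{or at least }\ \frac{Tr}{32L}\ \text{ on some local alternative.}
\]
\end{lemma}

\begin{proof}[Proof sketch]
Let $h\asymp s_0^2/s^2$. If the second bound fails, a constant fraction of the
labels receive $\Gamma h$ pulls under a random base instance. End a segment
whenever $q$ items have been sampled $h$ times within it. Most of these items
lie outside $U(x)$, so each completed segment contains $\Omega(qh/L)$
suboptimal pulls. By property (c), fewer than $k$ full actions have all their
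items sampled $h$ times in a segment. The other full actions receive $O(qh)$
pulls there in total. Hence the tests require $\Omega(m/k)$ segments, or at
least as many suboptimal pulls as those segments would contain.
Appendix~\ref{app:reduction} contains the complete proof.
\end{proof}

\begin{corollary}\label{cor:rates}
On a $(p,q,k,w)$-hard system satisfying \eqref{eq:conditions}, every $W$-bit
policy obeys
\[
\sup_\nu\Delta(\nu)\,\E_\nu\Reg_T\gtrsim\frac{m\Gamma}{L^5\log d},\qquad
\sup_\nu\E_\nu\Reg_T\gtrsim\frac{\Gamma^{1/4}\sqrt{mT}}{L^3\sqrt{\log d}}.
\]
\end{corollary}

\begin{proof}
We have $1\le\Gamma\le d$, $T\ge m\Gamma^2$, and $ms_0^2\ge1$. These
inequalities make both choices of $s$ below admissible.

For the first bound, take $s=s_0$. By \eqref{eq:gaps}, the two cases of
Lemma~\ref{lem:dichotomy} give
$\Delta(\nu)\E_\nu\Reg_T\gtrsim m\Gamma s_0^2/L^3$ and
$\Delta(\nu)\E_\nu\Reg_T\gtrsim Ts_0^2/(L^2\Gamma)\ge m\Gamma s_0^2/L^2$.
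For the second, take $s=s_0(m\Gamma^{3/2}/T)^{1/2}$. Both cases then give
regret at least $s_0\Gamma^{1/4}\sqrt{mT}/(2048L^2)$.
\end{proof}

\subsection{A hard system with few actions}

\begin{lemma}[Expanding set systems]\label{lem:expander}
Let $n$ be sufficiently large, and put
\[
\ell=\lceil3\log_2n\rceil,\qquad L=\ell^2,\qquad
q=\Bigl\lfloor\frac n{4L^2}\Bigr\rfloor,\qquad
m=\Bigl\lfloor\frac q{64L}\Bigr\rfloor.
\]
For each integer $2\le g\le n/(2L)$, there is a system with $mg$ actions that
is $(g^{-1/L},q,k,w)$-hard for every $w\ge1$, where $k=w\vee\lceil60q/g\rceil$.
\end{lemma}

Each label has $g$ actions, and each action is full with probability $1/g$.
Expansion ensures that $2q$ probes touch at most $2q$ actions in more than
$\ell$ items. Seeing $\ell+1$ good items raises the chance that an action is
full only by a constant factor. The tree therefore does little better than
checking actions one at a time. The proof is in Appendix~\ref{app:systems}.

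\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $C_0$ be a large constant. Suppose first that $\Lambda<C_0\log^7T$, and use
the standard basis as the action set. For $T\ge d\ge2$, every policy has regret
$\Omega(\sqrt{dT})$ on some Bernoulli instance whose positive gaps are all of
order $\sqrt{d/T}$ \citep[Theorem~5.1 and its proof]{auer2002}. This gives both
parts of \eqref{eq:lower}.

Otherwise $d\ge\Lambda\ge C_0\log^7T$. Apply Lemma~\ref{lem:expander} with
\[
n=\lfloor d/2\rfloor,\qquad
g=\Bigl\lfloor\frac Nd\wedge\frac n{2L}\Bigr\rfloor,\qquad
w=W+\lceil2\log_2T\rceil.
\]
There are $mg\le N$ actions, and $L\asymp\log^2d$, $q\asymp d/\log^4d$,
$m\asymp d/\log^6d$. Since $g\gtrsim\Lambda/\log^2d$ and $W+1\le d/\Lambda$, we
have $k\lesssim(d/\Lambda)\log T$. Thus \eqref{eq:conditions} holds when $C_0$
is large, and $\Gamma\gtrsim\Lambda/\log^5T$. Corollary~\ref{cor:rates} now
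gives \eqref{eq:lower}.
\end{proof}

\section{Upper bounds}\label{sec:upper}

Two algorithms give \eqref{eq:upper-small} and \eqref{eq:upper-large}. Both are
analyzed in Appendix~\ref{app:upper}.

\subsection{Logarithmic memory}

The first algorithm ignores the features. It scans the actions repeatedly at
increasing accuracy, as in \citet{liau2018}, and retains one lower confidence
bound on the best mean.

\begin{lemma}\label{lem:small}
An $O(\log(NT))$-bit policy has expected regret
$O\bigl(N\log^2(NT)/\Delta(\nu)\bigr)$ and $O\bigl(\sqrt{NT}\log(NT)\bigr)$ on
every instance $\nu$.
\end{lemma}

\subsection{Nearly linear memory}

The second algorithm is phased elimination. It stores neither a covariance
matrix nor the active set, because both are determined by the reward counts on
the supports of its designs.

\begin{lemma}\label{lem:large}
An $O(d\log^3T)$-bit policy has expected regret
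$O\bigl(d\log(NT)/\Delta(\nu)\bigr)$ and $O\bigl(\sqrt{dT\log(NT)}\bigr)$ on
every instance $\nu$. With the same memory, regret $\widetilde O(\sqrt{dT})$ is
attainable in $O(\log\log T)$ batches.
\end{lemma}

\subsection{Comparison with finitely many arms}

For $d$ unrelated arms, memory and batches can be exchanged:
$\widetilde\Theta(d/W)$ batches are necessary and sufficient for near-minimax
regret, down to logarithmic $W$ \citep{huang2026}. In the setting of
Corollary~\ref{cor:threshold} there is no such exchange. With
$\widetilde O(d)$ bits, $O(\log\log T)$ batches suffice. With
$d^{1-\varepsilon}$ bits, even $T$ batches lose a polynomial factor in $d$.

\section{Actions with three items}\label{sec:three}

The actions in Section~\ref{sec:lower} have $O(\log^2d)$ nonzero coordinates.
Actions with one nonzero coordinate need only logarithmic memory. We now show
that three coordinates already force nearly linear memory.

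\begin{theorem}[Three-item actions]\label{thm:three}
Let $\Lambda'=1\vee d/(W+1)$. There is a set of at most $d^2$ actions, each an
average of at most three standard basis vectors, on which every $W$-bit policy
satisfies
\[
\sup_\nu\Delta(\nu)\,\E_\nu\Reg_T\ge\frac{c\,d\sqrt{\Lambda'}}{\log^CT},\qquad
\sup_\nu\E_\nu\Reg_T\ge\frac{c\,(\Lambda')^{1/8}\sqrt{dT}}{\log^CT}.
\]
This holds even under semi-bandit feedback.
\end{theorem}

We take $L=2$, so the sets $S_a$ are the edges of a graph and the label is the
third coordinate. Good vertices are rare, and a decision tree finds few of
them. Every small vertex set spans few edges, although the good vertices
together span about $d$ edges. Appendix~\ref{app:systems} gives the proof.

\section{Conclusion}

Exploiting linear structure requires memory nearly linear in the dimension,
even when a logarithmic number of bits names the best action. The reason is
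that a learner must test many directions, and must find a cheap action for each
of them.

We have determined the memory threshold for near-optimal regret, and the
gap-dependent regret for $\log(NT)\lesssim W\le d^2/N$, up to logarithmic
factors. We have not determined the minimax regret below the threshold, or the
gap coefficient for $d^2/N\ll W\ll d$. Our segment argument cannot exceed
$d^2/W$, since $d$ probes read the whole hidden string. The case of two-item
actions also remains open.

\appendix

\section{Proof of the reduction}\label{app:reduction}

Fix a $W$-bit policy and the parameters of Lemma~\ref{lem:dichotomy}. Put
\[
h=\lfloor s_0^2/s^2\rfloor,\qquad h_0=\lceil\Gamma h\rceil.
\]
Since $s\le s_0$, $\Gamma\ge1$, and $d\ge8$,
\begin{equation}\label{eq:thresholds}
\frac{s_0^2}{2s^2}\le h\le\frac{s_0^2}{s^2},\qquad
h_0r^2\le2s_0^2\le\frac1{128},\qquad
2h_0\le\frac{4\Gamma s_0^2}{s^2}\le T.
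\end{equation}
Write $\PP_x$ and $\PP_{x,j}$ for the laws under $\nu_x$ and $\nu_{x,j}$.
Unsubscripted $\PP$ and $\E$ refer to the base instance with
$x\sim\Ber(p)^n$ drawn independently of $\omega$. Let $T_j$ count the pulls of
actions with label $j$.

\subsection{Testing live labels}

The next lemma is the localized change of measure of \citet{huang2026} and
\citet{lyu2026}, applied to a label.

\begin{lemma}\label{lem:test}
If $j$ is live for $x$ and $\E_{x,j}\Reg_T\le Tr/(32L)$, then
$\PP_x(T_j\ge h_0)\ge3/4$.
\end{lemma}

\begin{proof}
Under $\nu_{x,j}$, every action with another label has gap at least $r/(2L)$.
On $\{T_j<h_0\}$ there are at least $T/2$ such pulls. Markov's inequality gives
$\PP_{x,j}(T_j<h_0)\le1/8$.

Draw an infinite sequence of samples for every coordinate in advance. The event
$\{T_j\ge h_0\}$ is determined by $\omega$, the first $h_0$ samples of
coordinate $n+j$, and the sequences of the other coordinates. Among these, only
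the $h_0$ samples have different laws under the two instances. We have
$\mathrm{KL}(\Ber(\frac12+r)\Vert\Ber(\frac12))\le4r^2$. By Pinsker's
inequality and \eqref{eq:thresholds}, the two probabilities of the event differ
by at most $\sqrt{2h_0r^2}\le1/8$.
\end{proof}

\subsection{Segments and decision trees}

Split the run into consecutive \emph{segments} as follows. An item becomes
\emph{heavy} in a segment once it has been sampled $h$ times within that
segment. The segment ends after the first round at which at least $q$ items are
heavy, and is then called \emph{complete}. The last segment may instead end at
round $T$. A round samples $L\le q$ items, so each segment has fewer than $2q$
heavy items. A segment \emph{covers} an action if all the action's items are
heavy at the segment's end. Segments belong to the analysis, and the policy
need not know them.

\begin{lemma}\label{lem:segment}
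For every $u\ge1$, the probability under $\PP$ that segment $u$ exists and
covers at least $k$ full actions is at most $2d^{-3}$.
\end{lemma}

\begin{proof}
Given $x$, draw a separate independent table of samples for each segment, with
an infinite row per coordinate. Within a segment, read each row of its table in
order. Segment boundaries depend only on past actions, so this produces the
correct law. Let $(Z_{i,b})$ be the table of segment $u$, and let
$Z^\circ=(Z_{i,b})_{i\in[n],\,b\le h}$.

\emph{The first $h$ samples reveal little.}
Let $\lambda_i$ be the log-likelihood ratio of $x_i=1$ against $x_i=0$, computed
from $Z_{i,1},\dots,Z_{i,h}$. Given $x_i$, it is a sum of $h$ independent terms
with values $-\log(1\pm2s)$. As $s\le1/4$, these values differ by at most $5s$.
Each term has mean at most $-\frac12\log(1-4s^2)\le4s^2$. Since
$4hs^2\le1/(2L)$, Hoeffding's inequality gives
\[
\PP(\lambda_i>1/L)\le\exp\Bigl(-\frac1{50L^2hs^2}\Bigr)\le d^{-4}.
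\]
So, except with probability $d^{-3}$, all $\lambda_i$ are at most $1/L$. Fix
such a $Z^\circ$. Conditionally on it, the bits $x_i$ are independent, with
means
\begin{equation}\label{eq:posterior}
\frac{pe^{\lambda_i}}{pe^{\lambda_i}+1-p}\le p\,(1\vee e^{\lambda_i})\le e^{1/L}p.
\end{equation}

\emph{Simulation by a tree.}
Generate the remaining entries as $Z_{i,b}=\mathbf1\{\xi_{i,b}\le\theta_i\}$,
where the $\xi_{i,b}$ are independent uniform variables, independent of
$(x,Z^\circ,\omega)$. Fix $\xi$ and $\omega$ as well. This does not change the
conditional law of $x$. It determines the label rows, whose means are $1/2$.

For a round $t\in[T]$ and a state $M\in\{0,1\}^W$, consider one segment of the
policy started at round $t$ with $M_{t-1}=M$. Simulate it, and probe $x_i$ when
item $i$ becomes heavy. The first $h$ samples of item $i$ are in $Z^\circ$, and
its later samples are determined by $\xi$ and the probed bit. The simulation is
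therefore a deterministic decision tree on $x$. It probes exactly the heavy
items, of which there are fewer than $2q$.

By \eqref{eq:posterior} and Definition~\ref{def:hard}(c), this segment covers at
least $k$ full actions with conditional probability at most $2^{-w}$. The
probability that this happens for some pair $(t,M)$ is at most
$T2^{W-w}\le1/T\le d^{-3}$. If segment $u$ exists, it is one of these simulated
segments, however its starting pair depends on $x$. Adding the two failure
probabilities proves the lemma.
\end{proof}

\subsection{Counting tested labels}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Suppose every local alternative has expected regret below $Tr/(32L)$. Let $X$
be the number of live labels with $T_j\ge h_0$. Definition~\ref{def:hard}(a) and
Lemma~\ref{lem:test} give $\E X\ge3m/8$. Since $X\le m$,
\begin{equation}\label{eq:many-tests}
\PP(X>m/8)\ge1/4.
\end{equation}

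Let $J=\lfloor m/(16k)\rfloor$, so that $m/(32k)\le J\le d$. Let $\mathcal E$ be
the event that $|U(x)|\le q/2$ and that none of the first $J$ segments covers
$k$ or more full actions. By Definition~\ref{def:hard}(b), Markov's inequality,
and Lemma~\ref{lem:segment},
\begin{equation}\label{eq:good-event}
\PP(\mathcal E^c)\le\frac1{32}+\frac2{d^2}\le\frac1{16}.
\end{equation}
Let $D$ be the total number of pulls of actions that are not full. We claim that
\begin{equation}\label{eq:claim}
\mathcal E\ \text{ and }\ D<\frac{Jqh}{2L}\qquad\text{imply}\qquad X\le\frac m8.
\end{equation}

A complete segment has at least $q/2$ heavy items outside $U(x)$. Only non-full
actions sample these items, and each pull samples $L$ items. A complete segment
thus contains at least $qh/(2L)$ non-full pulls. Under the hypothesis of
\eqref{eq:claim}, there are fewer than $J$ complete segments, and hence at most
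$J$ segments in total. Divide the pulls into three classes.
\begin{enumerate}
\item Pulls of non-full actions. There are $D\le Jqh/2$ of them.
\item Pulls of a full action in a segment that does not cover it. Each such pull
samples an item of $U(x)$ that is sampled fewer than $h$ times in that segment.
There are at most $|U(x)|h\le qh/2$ of them per segment, so at most $Jqh/2$ in
total.
\item Pulls of a full action in a segment that covers it. These involve at most
$Jk$ distinct labels.
\end{enumerate}
A label with $T_j\ge h_0$ either occurs in the third class or has $h_0$ pulls in
the first two. Therefore
\[
X\le Jk+\frac{Jqh}{h_0}\le2Jk\le\frac m8,
\]
which proves \eqref{eq:claim}.

By \eqref{eq:many-tests} and \eqref{eq:good-event}, with probability at least
$1/8$ both $\mathcal E$ and $X>m/8$ hold. Then some action is full, so every
non-full pull has gap at least $s/(2L)$. Also, \eqref{eq:claim} gives
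$D\ge Jqh/(2L)\ge m\Gamma h/(64L)$. Hence
\[
\E\Reg_T\ge\frac18\cdot\frac{m\Gamma h}{64L}\cdot\frac s{2L}
\ge\frac{m\Gamma s_0^2}{2048L^2s}.
\]
Some base instance has expected regret at least this average.
\end{proof}

\section{Constructions of hard set systems}\label{app:systems}

Both constructions use the same random system. Suppose $gL\le n/2$.
Independently for each label, choose a uniformly random sequence of $gL$
distinct items and cut it into $g$ sets of size $L$. This gives $mg$ distinct
actions. We use two facts.

First, if any fixed positions of these sequences are revealed one at a time,
each new item is conditionally uniform on at least $n/2$ items. Second, the sets
of one label are disjoint. With $p=g^{-1/L}$, a label is therefore live with
probability $1-(1-1/g)^g\ge1/2$. So Definition~\ref{def:hard}(a) holds for every
outcome of the construction.

\subsection{Expanding systems}

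\begin{proof}[Proof of Lemma~\ref{lem:expander}]
Property (b) holds because $\E|U(x)|\le L\cdot mg\cdot p^L=Lm\le q/64$. It
remains to obtain property (c).

\emph{Expansion.}
We show that, with positive probability,
\begin{equation}\label{eq:expansion}
\text{any $v\le n/L^2$ actions together contain at least $v(L-\ell)$ items.}
\end{equation}
Fix $v$ actions and reveal their $vL$ items in order. Each repeats an earlier
item with conditional probability at most $2vL/n$. The probability of at least
$v\ell$ repeats is at most
\[
\binom{vL}{v\ell}\Bigl(\frac{2vL}n\Bigr)^{v\ell}
\le\Bigl(\frac{2evL^2}{\ell n}\Bigr)^{v\ell}\le2^{-v\ell}\le n^{-3v},
\]
where we used $\ell\ge4e$. There are at most $n^2$ actions, and
$\sum_{v\ge1}n^{2v}n^{-3v}<1$. Fix a system satisfying \eqref{eq:expansion}.

\emph{Few actions are activated.}
Consider a tree with at most $2q$ probes, without repetitions. Call an action
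\emph{activated} from the moment when $\ell+1$ of its items have been probed.
Any $v$ activated actions together contain at most $2q+v(L-\ell-1)$ items. If
$v\le n/L^2$, then \eqref{eq:expansion} gives $v\le2q$. Since $2q+1\le n/L^2$,
at most $2q$ actions are ever activated. Rank them by activation time, breaking
ties in a fixed order. An action whose items are all probed is activated. So
property (c) is immediate if $k>2q$, and we assume $k\le2q$.

\emph{Few activated actions are full.}
Fix $k$ ranks in $[2q]$. Run the tree, and whenever the action with one of these
ranks is activated, \emph{inspect} each of its items that has not yet been probed
or inspected. Inspections do not affect the tree. Each inspected item is chosen
as a function of the bits revealed so far, and its own bit has not been
revealed. By independence, it is good with conditional probability at most
$e^{1/L}p$.

Suppose all $k$ ranks occur. Take an item in the union of the $k$ selected
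actions, and consider the first selected action that contains it. When that
action is activated, the item is either one of its $\ell+1$ probed items or is
inspected. By \eqref{eq:expansion}, there are therefore at least
$k(L-2\ell-1)$ inspections. If the selected actions are all full, every
inspection finds a good item. The probability that all $k$ ranks occur and give
full actions is thus at most
\[
(e^{1/L}p)^{k(L-2\ell-1)}
\le\Bigl(\frac{e\,g^{3/\ell}}g\Bigr)^k\le\Bigl(\frac{2e}g\Bigr)^k,
\]
using $L=\ell^2$ and $g\le n\le2^{\ell/3}$. A union bound over the ranks gives
\[
\binom{2q}k\Bigl(\frac{2e}g\Bigr)^k
\le\Bigl(\frac{4e^2q}{kg}\Bigr)^k\le2^{-k}\le2^{-w},
\]
because $k\ge60q/g$ and $8e^2<60$.
\end{proof}

\subsection{Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $C_0$ be a large constant. If $\Lambda'<C_0\log^3T$, use the standard basis,
as in the proof of Theorem~\ref{thm:main}. Otherwise set $L=2$,
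$n=m=\lfloor d/2\rfloor$, $w=W+\lceil2\log_2T\rceil$, and
\[
g=\Bigl\lfloor\frac nw\Bigr\rfloor,\quad p=g^{-1/2},\quad q=\lceil64pn\rceil,\quad
\kappa=\Bigl\lceil\frac{1500n}g\Bigr\rceil,\quad
k=\kappa\lceil33000\log_2n\rceil.
\]
Here $n/w\gtrsim\Lambda'/\log T\ge C_0\log^2T$. So $g$ is large, $2g\le n/2$,
and $w\le\kappa\le n$. Moreover, $q\asymp\sqrt{nw}$ and $k\asymp w\log n$. For
large $C_0$, conditions \eqref{eq:conditions} hold, and
\[
\Gamma\asymp\frac{\sqrt{n/w}}{\log n}\gtrsim\frac{\sqrt{\Lambda'}}{\log^{3/2}T}.
\]
There are $ng\le d^2$ actions. Property (b) holds because $U(x)$ consists of
good items, so $\E|U(x)|\le pn\le q/64$.

In the random system, the probability that some set of $\kappa$ items contains
$S_a$ for $k$ different actions is at most
\[
n^\kappa\binom{ng}k\Bigl(\frac{2\kappa}n\Bigr)^{2k}
\le n^\kappa\Bigl(\frac{4eg\kappa^2}{nk}\Bigr)^k\le n^\kappa2^{-k}<1.
\]
We used $g\kappa/n\le1501$ and $8e\cdot1501<33000$. Fix a system with no such
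set.

For property (c), a tree that probes all items of $k$ full actions must then
probe at least $\kappa$ good items. Each new probe is good with conditional
probability at most $2p$. Since $qp\le65n/g$ and $8e\cdot65<1500$, this event has
probability at most
\[
\binom{2q}\kappa(2p)^\kappa\le\Bigl(\frac{4eqp}\kappa\Bigr)^\kappa
\le2^{-\kappa}\le2^{-w}.
\]
The system is therefore $(p,q,k,w)$-hard, and Corollary~\ref{cor:rates}
completes the proof.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

Both policies first replace $Y_t$ by a $\Ber(Y_t)$ bit, using a fresh uniform
coordinate of the seed. Means are unchanged, and a sum of rewards can then be
stored exactly in $O(\log T)$ bits. Both policies stop at round $T$. Write
$\iota=\log(2NT^2)$ and $\mu^\star=\max_a\langle a,\theta\rangle$.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Maintain a number $\lambda$, initially $0$. In phase $u=1,2,\dots$, visit all
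actions in a fixed order. For the current action and each level $b=1,\dots,u$,
compute the mean $\widehat\mu$ of a fresh block of $\lceil4^b\iota\rceil$ pulls.
Replace $\lambda$ by $\lambda\vee(\widehat\mu-2^{-b})$. Move to the next action
early if $\widehat\mu+2^{-b}<\lambda$. The state consists of a constant number
of indices and counts, with $\lambda$ stored as a level and a count. This takes
$O(\log(NT))$ bits.

By Hoeffding's inequality, with probability at least $1-1/T$ every completed
block has error at most $2^{-b}$. The complementary event adds at most $1$ to
the expected regret. On the good event, $\lambda\le\mu^\star$ always holds, and
an optimal action is never left early. Hence there are $O(\log T)$ phases, and
$\lambda\ge\mu^\star-4\cdot2^{-u}$ throughout phase $u$.

An action that reaches level $b\ge2$ passed level $b-1$. Its gap therefore
satisfies $\Delta_a\le4\cdot2^{-b}+4\cdot2^{-u}\le8\cdot2^{-b}$. So a suboptimal
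action receives $O(\iota/\Delta_a^2)$ pulls per phase, and contributes
$O(\iota\log T/\Delta_a)$ regret in total. Summing over actions gives the first
bound. For the second, bound the regret from gaps below
$\varepsilon=\sqrt{N\iota\log T/T}$ by $T\varepsilon$, and sum over the
remaining actions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
We use the following design theorem
\citep[Theorem~4.4]{lattimore2020good}. Every nonempty finite
$\A'\subset\R^d$ carries a distribution $\pi$ with at most
$D_0=O(d\log(ed))$ support points, such that $V=\sum_a\pi(a)aa^\top$ has range
$\operatorname{span}\A'$ and $a^\top V^+a\le2d$ for all $a\in\A'$. Fix one such
design for every nonempty subset of $\A$.

\emph{Policy and memory.}
Let $\A_1=\A$ and $t_u=2^uD_0$. In phase $u$, take the design $\pi_u$ of $\A_u$
and pull each support point $a$ exactly $\lceil t_u\pi_u(a)\rceil$ times. The
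phase has between $t_u$ and $2t_u$ rounds. Let $\widehat\theta_u$ be the
least-squares estimate from this phase, and put
$\varepsilon_u=\sqrt{d\iota/t_u}$. The set $\A_{u+1}$ consists of the actions in
$\A_u$ whose estimated mean is within $2\varepsilon_u$ of the largest.

The state stores only the reward count of each support point in each phase.
There are $O(\log T)$ phases, so this takes $O(D_0\log^2T)=O(d\log^3T)$ bits. By
induction, the counts of completed phases determine the active sets, the
designs, and the phase boundaries. Together with the round index, they determine
the next action and the counter to update.

\emph{Regret.}
Let $V_u=\sum A_tA_t^\top$, summed over phase $u$. Condition on the earlier
phases. For $a\in\A_u$, the error $\langle a,\widehat\theta_u-\theta\rangle$ is a
weighted sum of independent centered bits, with weights $a^\top V_u^+A_t$. The
squared weights sum to $a^\top V_u^+a\le2d/t_u$. By Hoeffding's inequality, the
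error exceeds $\varepsilon_u$ in absolute value with probability at most
$2e^{-\iota}$. So all estimates are accurate with probability at least $1-1/T$.

On that event, optimal actions survive and all gaps in $\A_{u+1}$ are at most
$4\varepsilon_u$. Phase $1$ costs at most $4D_0$. Phase $u+1$ costs nothing if
$4\varepsilon_u<\Delta(\nu)$, and in any case at most
\[
8t_{u+1}\varepsilon_u=16d\iota/\varepsilon_u=16\sqrt{d\iota t_u}.
\]
Summing over the phases with $4\varepsilon_u\ge\Delta(\nu)$ gives
$O(d\iota/\Delta(\nu))$. Summing over those with $t_u\le T$ gives
$O(\sqrt{dT\iota})$. The cost of phase $1$ and of the failure event is absorbed
in both bounds.

\emph{Few batches.}
If $T<D_0$, a fixed action has regret at most $\sqrt{TD_0}$. Otherwise use
$t_0=D_0$ and $t_{u+1}=\sqrt{Tt_u}$. Then $t_u=T(D_0/T)^{2^{-u}}\ge T/2$ once
$2^u\ge\log_2T$. There are thus $O(\log\log T)$ phases, each of which is one
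batch. Phase $1$ costs at most $2\sqrt{TD_0}$. On the good event, each later
phase costs at most $8t_{u+1}\varepsilon_u=8\sqrt{dT\iota}$.
\end{proof}

\end{document}
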